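# A Short Convergence Proof for the Relaxed Viscosity Approximation Method with Regularization

Claude

*Autonomous unpublished manuscript*

We give one short proof of both main convergence theorems of Ceng, Xu, and Wen for their relaxed viscosity method in Hilbert space. Under their standing assumptions, including the existence of a common solution, it suffices that the viscosity weights $\beta_n$ and averaging weights $\beta_{n,i}$ satisfy $\beta_n\to0$, $\sum_n\beta_n=\infty$, $\limsup_n\beta_{n,i}<1$, and $\beta_n/\beta_{n,i}\to0$. The proof needs no preliminary bound on the iterates and no asymptotic regularity.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For $\zeta\in[0,1)$, a map $T:C\to C$ is a *$\zeta$-strict pseudocontraction* when

$$\|Tx-Ty\|^2\le\|x-y\|^2+\zeta\|(x-Tx)-(y-Ty)\|^2,\quad\forall x,y\in C.\tag{1}$$

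Nonexpansive maps are the case $\zeta=0$. The fixed points of $T$ form the set $\operatorname{Fix}(T)$.

Let $f:C\to\mathbf R$ be convex and Fréchet differentiable with $L$-Lipschitz gradient, and let $\Gamma$ be its set of minimizers on $C$. Fix $0<\lambda<2/L$. The gradient-projection step for the Tikhonov regularization $f+\frac\alpha2\|\cdot\|^2$ is

$$G_\alpha x=P_C(x-\lambda\nabla f(x)-\lambda\alpha x),\quad\alpha\ge0.\tag{2}$$

For $F,h:C\times C\to\mathbf R$, let $\operatorname{EP}(F,h)$ be the set of $x\in C$ with $F(x,y)+h(x,y)\ge0$ for every $y\in C$. Given also nonexpansive maps $S_1,\dots,S_N:C\to C$, the problem is to find a point of

$$\Omega=\operatorname{Fix}(T)\cap\bigcap_{i=1}^N\operatorname{Fix}(S_i)\cap\operatorname{EP}(F,h)\cap\Gamma.\tag{3}$$

Ceng, Xu, and Wen [1] proposed a viscosity method, in the sense of Moudafi [2], for this problem, building on [3, 4]. They proved strong convergence when the averaging weights stay away from $0$ and $1$ [1, Theorem 27], and when some of them vanish at suitable rates [1, Theorem 28]. Their proof first bounds the iterates. It then obtains $x_{n+1}-x_n\to0$ from conditions on differences of consecutive parameters, and shows in turn that each residual vanishes.

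For related schemes, difference conditions can be avoided by Maingé's subsequence method [5] or by the general theorem of Aoyama and Kohsaka [6]; see also [7]. The shortest argument we know that also admits vanishing weights is Sulaver's [8]. It bounds the iterates, derives a contractive recurrence, and analyzes that recurrence after dividing the residuals by the viscosity weight.

We keep this division but dispense with both the bound and the recurrence. Adding the descent estimates for one iteration gives

$$E_n-E_{n+1}\ge D_n+\beta_ng(y_n),$$

where $E_n$ is the squared error up to a null sequence, $D_n$ is a sum of squared residuals, and $g$ is a fixed coercive quadratic. If $E_n\not\to0$, then infinitely often it is large and barely decreases. At those indices this one inequality gives boundedness, vanishing residuals, and a contradiction.

The result is Theorem 7. It keeps the standing assumptions of [1] and adds only the four conditions in the abstract. It contains both theorems of [1], without their hypotheses (H2)–(H8).

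## 2. Preliminaries

Weak convergence is written $\rightharpoonup$. Recall that $z=P_Cx$ exactly when $z\in C$ and $\langle x-z,z-y\rangle\ge0$ for all $y\in C$. For a convex combination $w=\sum_i\omega_iv_i$ and any $p\in H$, expanding squares gives

$$\|w-p\|^2=\sum_i\omega_i\|v_i-p\|^2-\sum_i\omega_i\|v_i-w\|^2.\tag{4}$$

For two points, the last sum equals $\omega_1\omega_2\|v_1-v_2\|^2$.

As in [1], the bifunctions satisfy the following conditions.

- Both vanish on the diagonal, are convex in the second variable, and are monotone: $F(x,y)+F(y,x)\le0$, and likewise for $h$.
- $F$ is upper hemicontinuous in the first variable and lower semicontinuous in the second. The function $h$ is weakly upper semicontinuous in the first variable.
- For each $r>0$ and $x\in C$, there are a bounded $K\subset C$ and $\hat x\in K$ with $-F(\hat x,z)+h(z,\hat x)+r^{-1}\langle\hat x-z,z-x\rangle<0$ for all $z\in C\setminus K$.

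Beyond textbook facts we quote two results, both also used in [1]. The first makes the algorithm well defined, and the second is the Baillon–Haddad theorem.

**Proposition 1.** (i) (See [9].) *For each $r>0$ and $x\in C$, some $u\in C$ satisfies*

$$F(u,y)+h(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.\tag{5}$$

(ii) (See [10] and [11, Theorem 3.1].) *If a convex function $\varphi$ on an open convex subset of a Hilbert space has an $L$-Lipschitz gradient, then on that set*

$$\langle\nabla\varphi(x)-\nabla\varphi(x'),x-x'\rangle\ge L^{-1}\|\nabla\varphi(x)-\nabla\varphi(x')\|^2.$$

The next three lemmas are standard in substance (compare [12], [13], and [4], respectively). We prove them in the form needed.

**Lemma 2.** *Let $R:C\to C$ be a $\zeta$-strict pseudocontraction. Then $\operatorname{Fix}(R)$ is closed and convex. If $v_n\in C$, $v_n\rightharpoonup q$, and $v_n-Rv_n\to0$, then $Rq=q$.*

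*Proof.* With $A=I-R$, inequality (1) reads

$$(1-\zeta)\|Ax-Aq\|^2\le2\langle Ax-Aq,x-q\rangle,\quad\forall x,q\in C.$$

Putting $x=v_n$ and passing to the limit gives $Aq=0$. Moreover, $q\in C$ is fixed if and only if $(1-\zeta)\|Ax\|^2\le2\langle Ax,x-q\rangle$ for all $x\in C$ (for "if", take $x=q$). These conditions are closed and convex in $q$. □

**Lemma 3.** *The solution $u=J_rx$ of (5) is unique, $J_r$ is nonexpansive, and $\operatorname{Fix}(J_r)=\operatorname{EP}(F,h)$. For $p\in\operatorname{EP}(F,h)$,*

$$\|u-p\|^2\le\|x-p\|^2-\|x-u\|^2,\qquad\|u-J_1u\|\le\|x-u\|/r.\tag{6}$$

*Proof.* Let $u'$ solve (5) for the data $(s,x')$. Test each inequality at the other solution and add. By monotonicity,

$$\Big\langle\frac{x-u}r-\frac{x'-u'}s,\,u-u'\Big\rangle\ge0.$$

The choice $s=r$ gives uniqueness and nonexpansiveness, and the fixed points can then be read from (5). The choices $x'=u'=p$ and $(s,x')=(1,u)$ give the two inequalities in (6). □

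**Lemma 4.** *The map $G_0$ is nonexpansive and $\operatorname{Fix}(G_0)=\Gamma$. For $x\in C$, $p\in\Gamma$, and $\alpha\ge0$,*

$$\|G_\alpha x-p\|^2\le\|x-p\|^2-\big(1-\tfrac{\lambda L}2-\lambda\alpha\big)\|x-G_\alpha x\|^2+\lambda\alpha\|p\|^2.\tag{7}$$

*Proof.* The equality $\operatorname{Fix}(G_0)=\Gamma$ is the first-order optimality condition. For $x'\in C$, put $z=G_\alpha x$, $z'=G_0x'$, and $d=(x-x')-(z-z')$.

Since $C$ may have empty interior, let $M$ be the span of the differences of $x,x',z,z'$, and put $\xi=P_M(\nabla f(x)-\nabla f(x'))$. On the relative interior of the convex hull of these four points, $f$ has the $L$-Lipschitz gradient $P_M\nabla f$. Proposition 1(ii) and continuity give $\langle\xi,x-x'\rangle\ge\|\xi\|^2/L$.

Adding the projection inequalities for $z$ and $z'$, and using $z-z'\in M$, we get

$$\langle d-\lambda\alpha x,z-z'\rangle\ge\lambda\langle\xi,z-z'\rangle\ge\lambda\big(\|\xi\|^2/L-\langle\xi,d\rangle\big)\ge-\tfrac{\lambda L}4\|d\|^2.$$

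Expanding the square of $x-x'=(z-z')+d$ therefore yields

$$\|x-x'\|^2\ge\|z-z'\|^2+\big(1-\tfrac{\lambda L}2\big)\|d\|^2+2\lambda\alpha\langle x,z-z'\rangle.$$

For $\alpha=0$ this shows that $G_0$ is nonexpansive. For $x'=z'=p$ it gives (7), because then $d=x-z$ and

$$2\langle x,z-p\rangle=2\|z-p\|^2+2\langle d+p,z-p\rangle\ge-\tfrac12\|d+p\|^2\ge-\|d\|^2-\|p\|^2.\qquad\square$$

We need only one fact about real sequences. It is a relative of Maingé's lemma [5] and of the fluctuation lemma for differential equations [14].

**Lemma 5.** *Let $E_n,s_n\ge0$ and $\sum_ns_n=\infty$. If $E_n>\ell$ for infinitely many $n$, then infinitely many $n$ satisfy both $E_{n+1}>\ell$ and $E_n-E_{n+1}\le s_n$.*

*Proof.* Otherwise there is $m$ such that, for $n\ge m$, the inequality $E_{n+1}>\ell$ forces $E_n>E_{n+1}+s_n>\ell$. Stepping backward from any $k>m$ with $E_k>\ell$ gives $E_m>\sum_{n=m}^{k-1}s_n$. This is impossible for large $k$. □

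## 3. Main Results

In our notation, scheme (30) of [1] starts from any $x_0\in C$ and reads

$$\begin{aligned}
u_n&=J_{r_n}x_n,\qquad y_{n,0}=u_n,\\
y_{n,i}&=\beta_{n,i}S_iu_n+(1-\beta_{n,i})y_{n,i-1},\quad i=1,\dots,N,\\
y_n&=\beta_nQy_{n,N}+(1-\beta_n)G_{\alpha_n}y_{n,N},\\
x_{n+1}&=\sigma_ny_n+\gamma_nG_{\alpha_n}y_n+\delta_nTG_{\alpha_n}y_n.
\end{aligned}\tag{8}$$

The *standing assumptions* are those of [1]. The data $T,S_i,f,\lambda,F,h$ are as above, $\Omega\ne\emptyset$, and $Q:C\to C$ is a contraction with constant $\rho\in[0,1)$. The parameters satisfy:

- $\alpha_n,r_n>0$, $\sum_n\alpha_n<\infty$, and $\liminf_nr_n>0$;
- $\beta_n,\beta_{n,i},\sigma_n\in(0,1)$ and $0<\liminf_n\sigma_n\le\limsup_n\sigma_n<1$;
- $\gamma_n,\delta_n\ge0$, $\sigma_n+\gamma_n+\delta_n=1$, $(\gamma_n+\delta_n)\zeta\le\gamma_n$, and $\liminf_n\delta_n>0$.

By Lemmas 2–4, $\Omega$ is the common fixed point set of $T,S_1,\dots,S_N,J_1,G_0$, and it is closed and convex. The unique fixed point $p$ of the contraction $P_\Omega Q$ is thus the unique solution in $\Omega$ of

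$$\langle Qp-p,q-p\rangle\le0,\quad\forall q\in\Omega.\tag{9}$$

Define

$$V(x)=\|x-p\|^2,\qquad g(x)=(1-\rho)V(x)-2\langle Qp-p,x-p\rangle,\qquad e_n=\lambda\alpha_n\|p\|^2.$$

Since $\rho<1$, the quadratic $g$ is bounded below and has bounded sublevel sets.

We name the intermediate points of (8):

$$w_n=y_{n,N},\quad z_n=G_{\alpha_n}w_n,\quad\tilde y_n=G_{\alpha_n}y_n,\quad v_n=(1-\theta_n)\tilde y_n+\theta_nT\tilde y_n,$$

where $\theta_n=\delta_n/(1-\sigma_n)\in[\delta_n,1-\zeta]$. Then $x_{n+1}=\sigma_ny_n+(1-\sigma_n)v_n$. With $S_0=I$ and $\beta_{n,0}=1$, the point $w_n$ is the convex combination

$$w_n=\sum_{i=0}^N\omega_{n,i}S_iu_n,\qquad\omega_{n,i}=\beta_{n,i}\prod_{j=i+1}^N(1-\beta_{n,j}).\tag{10}$$

**Lemma 6.** *Under the standing assumptions, suppose that $\beta_n\to0$. There is $c>0$ such that, for all large $n$,*

$$V(u_n)\le V(x_n)-\|x_n-u_n\|^2,\tag{11}$$

$$V(w_n)\le V(u_n)-\sum_{i=0}^N\omega_{n,i}\|S_iu_n-w_n\|^2,\tag{12}$$

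$$V(y_n)+\beta_ng(y_n)\le V(w_n)-c\|w_n-z_n\|^2-c\|z_n-y_n\|^2+e_n,\tag{13}$$

$$V(x_{n+1})\le V(y_n)-c\|y_n-\tilde y_n\|^2-c\|y_n-v_n\|^2+e_n.\tag{14}$$

*Proof.* Put $\kappa_n=1-\lambda L/2-\lambda\alpha_n$. Choose $c>0$ smaller than $(1-\beta_n)\kappa_n$, $(1-\sigma_n)\kappa_n$, and $\sigma_n(1-\sigma_n)$ for all large $n$.

Inequality (11) is contained in (6). Inequality (12) follows from (4), (10), and $V(S_iu_n)\le V(u_n)$.

For (13), take the inner product of

$$y_n-p=\beta_n(Qw_n-Qp)+\beta_n(Qp-p)+(1-\beta_n)(z_n-p)$$

with $2(y_n-p)$. This gives

$$\begin{aligned}2V(y_n)\le{}&\beta_n\rho\,[V(w_n)+V(y_n)]+2\beta_n\langle Qp-p,y_n-p\rangle\\&+(1-\beta_n)\big[V(z_n)+V(y_n)-\|z_n-y_n\|^2\big],\end{aligned}$$

that is,

$$V(y_n)+\beta_ng(y_n)\le\beta_n\rho V(w_n)+(1-\beta_n)\big[V(z_n)-\|z_n-y_n\|^2\big].$$

Now bound $V(z_n)$ by (7) and use $\beta_n\rho+1-\beta_n\le1$.

For (14), identity (4) and inequality (1) give

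$$\begin{aligned}V(v_n)&\le V(\tilde y_n)-\theta_n(1-\theta_n-\zeta)\|\tilde y_n-T\tilde y_n\|^2\le V(\tilde y_n),\\
V(x_{n+1})&=\sigma_nV(y_n)+(1-\sigma_n)V(v_n)-\sigma_n(1-\sigma_n)\|y_n-v_n\|^2.\end{aligned}$$

Combine these and bound $V(\tilde y_n)$ by (7). □

**Theorem 7.** *Under the standing assumptions, suppose that*

(C1) *$\beta_n\to0$ and $\sum_n\beta_n=\infty$;*

(C2) *$\limsup_n\beta_{n,i}<1$ and $\beta_n/\beta_{n,i}\to0$ for $i=1,\dots,N$.*

*Then the sequences $\{x_n\}$, $\{y_n\}$, and $\{u_n\}$ of (8) converge strongly to the unique solution $p\in\Omega$ of (9).*

*Proof.* Let $E_n=V(x_n)+2\sum_{k\ge n}e_k$. Let $D_n\ge0$ be the sum of all the terms subtracted on the right of (11)–(14). Adding these four inequalities gives, for large $n$,

$$D_n+\beta_ng(y_n)\le E_n-E_{n+1}.\tag{15}$$

Suppose that $E_n>2\varepsilon$ infinitely often, for some $\varepsilon>0$. Lemma 5 with $s_n=(1-\rho)\varepsilon\beta_n$, together with (15), yields infinitely many $n$ such that

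$$E_{n+1}>2\varepsilon,\qquad g(y_n)+\frac{D_n}{\beta_n}\le(1-\rho)\varepsilon.\tag{16}$$

We take limits along these indices until a contradiction is reached.

By (16) and the properties of $g$, the points $y_n$ are bounded and $D_n=O(\beta_n)$. Passing to a subsequence, let $y_n\rightharpoonup q\in C$. Conditions (C1) and (C2) give $\beta_n/\omega_{n,i}\to0$ for $0\le i\le N$, so every norm occurring in $D_n$ tends to zero. Hence each of $x_n,u_n,S_iu_n,w_n,z_n,\tilde y_n,v_n$ differs from $y_n$ by a sequence tending to zero in norm. In particular, they all converge weakly to $q$, and

$$\begin{gathered}
\|u_n-S_iu_n\|\to0,\qquad\|u_n-J_1u_n\|\le\|x_n-u_n\|/r_n\to0,\\
\|\tilde y_n-T\tilde y_n\|\le\|v_n-\tilde y_n\|/\delta_n\to0,\qquad
\|y_n-G_0y_n\|\le\|y_n-\tilde y_n\|+\lambda\alpha_n\|y_n\|\to0.
\end{gathered}$$

Lemma 2 shows that $q\in\Omega$. By (16) and (9),

$$(1-\rho)\limsup V(y_n)\le(1-\rho)\varepsilon+2\langle Qp-p,q-p\rangle\le(1-\rho)\varepsilon.$$

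But (14) gives $E_{n+1}\le V(y_n)+o(1)$. Thus $\limsup E_{n+1}\le\varepsilon$, contrary to (16).

Therefore $E_n\to0$ along the whole sequence, and $x_n\to p$. Finally, (11)–(13) give $V(u_n)\le V(x_n)\to0$ and $V(y_n)\le V(x_n)-\beta_n\inf g+e_n\to0$. □

**Corollary 8** ([1, Theorems 27 and 28], without (H2)–(H8)). *Under the standing assumptions and (C1), the conclusion of Theorem 7 holds in each of the following cases.*

(a) *$0<\liminf_n\beta_{n,i}\le\limsup_n\beta_{n,i}<1$ for every $i$.*

(b) *Every $\{\beta_{n,i}\}$ has a limit in $[0,1)$, and $k_0$ is the largest index with limit zero. Moreover, $(\alpha_n+\beta_n)/\beta_{n,k_0}\to0$, and $\beta_{n,k_0}/\beta_{n,i}\to0$ for every $i<k_0$ with limit zero.*

*Proof.* Condition (C2) is immediate in (a). In (b) it is immediate for $k_0$ and for the indices with positive limit. For the others, $\beta_n/\beta_{n,i}=(\beta_n/\beta_{n,k_0})(\beta_{n,k_0}/\beta_{n,i})\to0$. □

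Condition (C1) is (H1) of [1]. The last condition in (b) is printed there with $i\le k_0$. It must be read with $i<k_0$, since the ratio equals $1$ at $i=k_0$.

*Remark 9.* Take $\beta_n=1/(n+2)$ and $r_n=2+(-1)^n$, with $\beta_{n,i}=(n+2)^{-1/2}$ for even $n$ and $\beta_{n,i}=1/2$ for odd $n$. Theorem 7 allows these choices, whereas neither theorem of [1] does.

*Remark 10.* The proof compares with earlier arguments as follows.

(a) Lemma 6 and the proof of Theorem 7 replace the seven lemmas and the corollary in Section 3 of [1], together with the final argument there, that is, displays (31)–(102). No estimate of $x_{n+1}-x_n$ is needed, and the two parameter regimes are not distinguished.

(b) The framework of [6] requires weak cluster points of approximate fixed point sequences of the iteration maps to be common fixed points. This can fail in case (b), since $(1-\beta_{n,1})I+\beta_{n,1}S_1$ tends to the identity when $\beta_{n,1}\to0$.

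(c) The closest argument is [8, Lemmas 2.1–2.3 and Theorem 4.1], written for a different scheme without Tikhonov terms. Subsequences on which $D_n=O(\beta_n)$, and ratio conditions like (C2), already appear there. The simplification here comes from keeping the quadratic part of $g$ and the term $\|z_n-y_n\|^2$ in (13), and from the fact that the error in (7) does not depend on $x$. Together these remove the boundedness induction. The backward step of Lemma 5 then replaces the contractive recurrence and its convergence lemma, of the type in [15], on which both [1] and [8] rely.

(d) The last step, combining a weak cluster point with (9), is Browder's classical argument for the implicit approximating curve [16]. Inequality (16) lets it act directly on the explicit iterates.

## 4. Applications

Put $K=\operatorname{Fix}(T)\cap\operatorname{EP}(F,h)\cap\Gamma$. Let $\widetilde S_1,\dots,\widetilde S_m:C\to C$ be nonexpansive. Let $A_1,\dots,A_k:C\to H$ be $\nu$-inverse strongly monotone for some $\nu>0$, meaning that $\langle A_jx-A_jy,x-y\rangle\ge\nu\|A_jx-A_jy\|^2$ on $C$. Following [1], consider the set $\Omega'$ of all $x\in K$ such that, for every $i$ and $j$,

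$$\langle x-\widetilde S_ix,y-x\rangle\ge0\quad\forall y\in K,\qquad\langle A_jx,y-x\rangle\ge0\quad\forall y\in C.\tag{17}$$

**Theorem 11.** *Suppose that $\Omega'\neq\emptyset$ and $0<\mu\le2\nu$. Run (8) with the $N=m+k$ maps $P_K\widetilde S_i$ and $P_C(I-\mu A_j)$ as $S_1,\dots,S_N$. Under the remaining standing assumptions, (C1), and (C2), the sequences $\{x_n\}$, $\{y_n\}$, and $\{u_n\}$ converge strongly to the unique fixed point of $P_{\Omega'}Q$.*

*Proof.* The set $K$ is nonempty, closed, and convex, so $P_K\widetilde S_i$ is nonexpansive. So is $P_C(I-\mu A_j)$, because

$$\|(I-\mu A_j)x-(I-\mu A_j)y\|^2\le\|x-y\|^2-\mu(2\nu-\mu)\|A_jx-A_jy\|^2.$$

By the characterization of projections, the fixed points of these maps are the solutions of the corresponding inequalities in (17). Thus $\Omega=\Omega'$, and Theorem 7 applies. □

This recovers [1, Theorems 31 and 32]. Taking $T=I$, $\zeta=0$, and $\gamma_n=0$ in Corollary 8 recovers [1, Theorems 34 and 35].

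## References

[1] L.-C. Ceng, H.-K. Xu, and C.-F. Wen, "Relaxed viscosity approximation methods with regularization for constrained minimization problems," *Journal of Applied Mathematics*, vol. 2013, Article ID 531859, 2013.

[2] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[3] G. Marino, L. Muglia, and Y. Yao, "Viscosity methods for common solutions of equilibrium and variational inequality problems via multi-step iterative algorithms and common fixed points," *Nonlinear Analysis*, vol. 75, pp. 1787–1798, 2012.

[4] H.-K. Xu, "Averaged mappings and the gradient-projection algorithm," *Journal of Optimization Theory and Applications*, vol. 150, pp. 360–378, 2011.

[5] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

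[6] K. Aoyama and F. Kohsaka, "Viscosity approximation process for a sequence of quasinonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2014, article 17, 2014.

[7] E. Sulaver, "Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems," preprint, arXiv:2612.42517.

[8] E. Sulaver, "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," preprint, arXiv:2612.09454.

[9] F. Cianciaruso, G. Marino, L. Muglia, and Y. Yao, "A hybrid projection algorithm for finding solutions of mixed equilibrium problem and variational inequality problem," *Fixed Point Theory and Applications*, vol. 2010, Article ID 383740, 2010.

[10] J.-B. Baillon and G. Haddad, "Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones," *Israel Journal of Mathematics*, vol. 26, pp. 137–150, 1977.

[11] P. Pérez-Aros and E. Vilches, "An enhanced Baillon–Haddad theorem for convex functions defined on convex sets," *Applied Mathematics & Optimization*, vol. 83, pp. 2241–2252, 2021. For an elementary proof, see D. Wachsmuth and G. Wachsmuth, arXiv:2204.00282, Theorem 2.5.

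[12] G. Marino and H.-K. Xu, "Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 329, pp. 336–346, 2007.

[13] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[14] W. M. Hirsch, H. Hanisch, and J.-P. Gabriel, "Differential equation models of some parasitic infections: methods for the study of asymptotic behavior," *Communications on Pure and Applied Mathematics*, vol. 38, pp. 733–753, 1985.

[15] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[16] F. E. Browder, "Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces," *Archive for Rational Mechanics and Analysis*, vol. 24, pp. 82–90, 1967.
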